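# Pure subgame-perfect equilibrium in the competitive lot-sizing game is complete for the first-order theory of the reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the competitive uncapacitated lot-sizing game, firms with set-up, variable and inventory costs meet in a linear Cournot market in each of finitely many periods. When they commit to their plans at the start, a pure Nash equilibrium always exists. We study the game in which they observe the past and decide period by period.

We show that a pure subgame-perfect equilibrium may fail to exist, and that deciding whether one exists is polynomial-time equivalent to deciding the first-order theory of the reals. The same holds for deciding whether such an equilibrium can give a firm at least a prescribed profit, even when equilibria are known to exist and storage costs more than any market price. Both problems are therefore decidable, and, with no complexity assumption, neither is in NP or coNP. The results concern exact equilibria, with the numbers of firms and periods part of the input and with nonnegative costs that depend on the firm and the period.

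**Keywords:** Cournot competition; Lot-sizing problem; Subgame-perfect equilibria; Strategic inventories; First-order theory of the reals.

## 1 Introduction

**The lot-sizing game.** Carvalho, Pedroso, Telha and Van Vyve [7], building on Pedroso and Smeers [17], analyze firms that plan production as in uncapacitated lot-sizing and sell in a sequence of Cournot markets. Their aim is to predict production, sales and prices. Assuming that each firm commits to a plan for the whole horizon, they prove that a pure Nash equilibrium exists, and compute one efficiently in several cases.

**Dynamic strategies.** A producer that sees what its rivals have done can revise its plan. An example in [7, Section 8.2.1] shows that this matters: a threat to exclude a rival from a later market sustains cooperation in an earlier one. That paper closes by proposing the study of such equilibria. We take up the two basic questions. Does a pure subgame-perfect equilibrium (SPE) exist? Which profits can credible threats sustain?

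**Contributions and organization of the paper.** We determine the exact complexity of both questions, for arbitrarily many firms and periods and for costs, including inventory costs, that vary with the firm and the period. Each is equivalent to deciding arbitrary quantified statements about real polynomials (Theorem 1). This gives an unconditional lower bound of $2^{L^c}$ on the running time for inputs of length $L$, where $c>0$ is a constant. For the second question, hardness holds on instances where the game with commitment splits into independent one-period markets.

The proof uses a chain of threats. Firm $V_k$ can be punished only if $V_{k+1}$ takes its market at a loss. Firm $V_{k+1}$ agrees only if it can be punished for refusing, and so on. The last firm can be punished only by dumping inventory, so other firms must keep stocks in reserve. After each refusal their past costs are sunk, and a new budget constraint applies to the same stocks. The stocks thus act as real variables, and the budgets as polynomial inequalities.

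Section 2 reviews the literature. Section 3 defines the game and states the main theorem. Section 4 gives basic properties, the upper bound and an instance without an SPE. Section 5 turns a sentence into a sequence of constraints on stocks, and Section 6 builds a game that enforces them. Section 7 completes the proof, and Section 8 lists open problems.

## 2 Literature Review

The closest work is [7]. It also proves that selecting an optimal equilibrium, for a linear objective on the set of producing firms, is weakly NP-hard with one period. Carvalho, Lodi and Pedroso [6] compute equilibria of the game with commitment by integer programming methods. Hajiaghayi and Mahdavi [12] prove PPAD-hardness for static network Cournot competition with nonlinear demand.

Dynamic oligopoly with inventories was studied by Kirman and Sobel [14]. Arvan [3] and Mitraille and Moreaux [16] analyze stocks as commitments in two-period Cournot models. The idea that inventories make punishments possible is due to Rotemberg and Saloner [18]. We also use three standard ideas from repeated games: rewards through multiple equilibria in late periods (Benoit and Krishna [5]), punishment paths (Abreu [1]), and the recursive description of equilibrium payoffs (Abreu, Pearce and Stacchetti [2]). Harris, Reny and Robson [13] show that general games with continuous simultaneous moves can lack subgame-perfect equilibria.

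PSPACE-hardness is known for equilibrium problems in other dynamic games [8, 11]. Meijer, de Mesmay, Miltzow, Schaefer and Stade [15] introduced the class $\mathrm{Q}\mathbb R$ used here and proved that several geometric games are complete for it. In those games two opponents alternate, and the rules impose the constraints. Here the firms maximize profit in ordinary markets, and every constraint must come from their incentives. We know of no earlier classification of SPE problems for the lot-sizing game.

## 3 Preliminaries

**The game model.** There are $m$ firms and $T$ periods. The data are rational: market parameters $a_t\ge0$ and $b_t>0$, and set-up, variable and inventory costs $F_t^p,C_t^p,H_t^p\ge0$.

Firm $p$ enters period $t$ with stock $h_{t-1}^p$, where $h_0^p=0$. All firms simultaneously choose a production $x_t^p\ge0$ and a sale $q_t^p\in[0,h_{t-1}^p+x_t^p]$, and keep $h_t^p=h_{t-1}^p+x_t^p-q_t^p$. In period $T$ everything must be sold. The profit of $p$ is the sum over $t$ of

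$$u_t^p=\Big(a_t-b_t\sum_{i}q_t^i\Big)^+q_t^p-C_t^px_t^p-F_t^p\,\mathbf 1[x_t^p>0]-H_t^ph_t^p .$$

These are the payoffs of [7, Section 8.1]. All actions are observed at the end of each period. We call this the *dynamic lot-sizing game* (DLSG).

**Game theory background.** A pure strategy assigns an action to every history. An SPE is a profile of pure strategies that is a Nash equilibrium after every history. The subgame starting in period $t$ depends only on the vector $h$ of stocks, and we denote it by $(t,h)$.

We use the one-shot deviation principle in the following form. Suppose that all subgames after period $t$ have an SPE. Then a path from $(t,h)$ is the outcome of an SPE if and only if every one-period deviation by one firm can be followed by an SPE that makes it unprofitable.

**Complexity background.** The first-order theory of the reals is the set of true sentences built from polynomial inequalities with integer coefficients, Boolean connectives and any number of real quantifiers. The class $\mathrm{Q}\mathbb R$ consists of the problems with a polynomial-time many-one reduction to it [15]. The theory is decidable in doubly exponential time [4]. Fischer and Rabin [10] proved that, for some $c>0$, no nondeterministic algorithm recognizes it in time $O(2^{cL})$.

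**Proposition 1** *It is $\mathrm{Q}\mathbb R$-hard to decide sentences*
$$\varphi=Q_1u_1\in[0,1]\ \cdots\ Q_ru_r\in[0,1]:\ f_1(u)\le0\wedge\dots\wedge f_l(u)\le0,$$
*where $Q_i\in\{\exists,\forall\}$ and the $f_i$ are rational polynomials of degree at most two.*

This normal form is due to Meijer et al. [15, Theorem 34], up to rescaling. Appendix A gives a proof for completeness.

We study two problems.

> **Problem:** SPE-EXIST
> **Instance:** A DLSG.
> **Question:** Does it have an SPE?

> **Problem:** SPE-OPT
> **Instance:** A DLSG, a firm $p$ and a rational number $v$.
> **Question:** Is there an SPE in which $p$ earns at least $v$?

**Theorem 1** *SPE-EXIST and SPE-OPT are $\mathrm{Q}\mathbb R$-complete, even when $b_t=1$ for all $t$. SPE-OPT remains hard on instances with all of the following properties:*

- *an SPE exists;*
- *every inventory cost exceeds $2\max_ta_t$;*
- *either $p$ earns $0$ in every SPE, or it earns $4$ in some SPE.*

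Since the theory of the reals reduces to its complement by negation, the bounds above give the following.

**Corollary 1** *Both problems are decidable in doubly exponential time. For some $c>0$, neither they nor their complements can be recognized in nondeterministic time $O(2^{L^c})$. In particular, they are not in $\mathrm{NP}\cup\mathrm{coNP}$, and no polynomial-time algorithm approximates a firm's best SPE profit within any factor.*

## 4 Basic Properties

The *income* $I_t^p\ge0$ is the largest profit that $p$ can make in period $t$ as a monopolist without stock.

**Lemma 1** *(a) In an SPE, every firm has a nonnegative payoff in every subgame.*

*Suppose that from period $t$ on all intercepts $a_\tau$ are at most $A$, and all inventory costs are at least $H>2A$.*

*(b) On any path, the payoff of $p$ from period $t$ on is at most*
$$Ah_{t-1}^p+\sum_{\tau\ge t}I_\tau^p-(H-A)\sum_{\tau\ge t}h_\tau^p. \tag{1}$$

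*(c) Selling $\varepsilon$ units in period $t$ instead of keeping them raises $u_t^p$ by at least $(H-A)\varepsilon$. In an SPE, a firm with no income after period $t$ keeps nothing at the end of $t$.*

**Proof.** (a) A firm can sell its stock and never produce again.

(b) In period $\tau$, the units just produced yield at most $I_\tau^p$ net of production costs. Each unit taken from stock yields at most $A$. Sum over $\tau$.

(c) For fixed rival sales $Q$, the revenue $q(a_t-b_tQ-b_tq)^+$ is $A$-Lipschitz in $q$. This gives the first claim. If a firm without later income keeps $\varepsilon>0$, it later earns at most $A\varepsilon<(H-A)\varepsilon$, so selling at once is better. □

**Proposition 2** *SPE-EXIST and SPE-OPT are in $\mathrm{Q}\mathbb R$.*

**Proof.** Let $E_t(h,w)$ state that $w$ is the payoff vector of an SPE of $(t,h)$, and let $E_{T+1}(h,w)$ be $w=0$. Let $s,s'$ range over the feasible action profiles at $(t,h)$, and let $h(s')$ be the resulting stocks. By the one-shot deviation principle, $E_t(h,w)$ is equivalent to

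$$\exists s\,\forall s'\,\exists w':\quad E_{t+1}(h(s'),w')\ \wedge\ \big[s'=s\Rightarrow w=u_t(s)+w'\big]\ \wedge\ \bigwedge_p\big[s'^{-p}=s^{-p}\Rightarrow u_t^p(s')+w'^p\le w^p\big].$$

Feasibility, stocks and payoffs have short semialgebraic descriptions, and $E_{t+1}$ occurs only once. Hence $E_1$ has polynomial length. The two problems ask whether $E_1(0,w)$ holds for some $w$, and for some $w$ with $w^p\ge v$. □

The existence theorem of [7] does not extend to dynamic strategies.

**Example 1** Take three firms and two periods, with $a_1=0$, $a_2=23$, $b_1=b_2=1$ and no inventory costs. Firms 1 and 2 can produce in period 1, with $(F,C)=(1,7)$ and $(0,6)$. Firm 3 can produce in period 2, with $(F,C)=(9,1)$. Every other set-up costs $200>23^2/4$ and is never used.

Let firms 1 and 2 bring stocks $h^1,h^2$ with sum $X$. Firm 3 enters if $X<16$ and stays out if $X>16$. If it enters, the unit margins of firms 1 and 2 are $(10-X)/2$ and $(12-X)/2$. Otherwise they are $16-X$ and $17-X$ while the price is positive, and negative beyond that.

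Suppose that an SPE exists. If $h^1=0$, firm 2 chooses $h^2=6$, which yields 18, since deterring entry yields at most 16. Then firm 1 gains by producing 2.

If $h^1>0$, firm 1 must cover its set-up, so $X<10$. Its optimality gives $h^1=(10-h^2)/2$ and $(h^1)^2/2\ge1$, so $h^1\in[\sqrt2,5]$. On this interval firm 2 earns at most $(12-h^1)^2/8<16-h^1$. It can earn arbitrarily close to $16-h^1$ by deterring entry. Hence there is no SPE.

## 5 Inventory Programs

Fix a sentence $\varphi$ as in Proposition 1. For a small $\delta>0$, chosen below, let
$$g(y)=y-\delta^2y^2 .$$
This function is increasing on $[0,5]$.

**Preparing the sentence.** Add the bounds $0\le u\le1$ on existential variables to the constraints. Replace each universal variable $u$ by a *pair* of variables $(z_i,z_j)$, followed by existential variables $s$ and $u$, subject to
$$s=\max(z_i,3),\qquad z_j=6-g(s),\qquad u=\min(s-3,1). \tag{2}$$
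These are quadratic constraints. For example, the first says that $s\ge z_i$, $s\ge3$ and $(s-z_i)(s-3)=0$.

Next we simplify the quadratic terms, using auxiliary existential variables placed last. A product $\xi\eta$ equals $2\mu^2-(\xi^2+\eta^2)/2$, where $\mu=(\xi+\eta)/2$. A square $\mu^2$ is replaced by $5\zeta$, subject to
$$\mu_0=0,\qquad \mu_1=5-\mu,\qquad \mu(\mu+2\mu_0)\le5\zeta,\qquad \mu(\mu+2\mu_1)\le10\mu-5\zeta .$$
These force $5\zeta=\mu^2$. If the earlier variables lie in $[0,5]$, so do the auxiliary ones.

Writing $z$ for the vector of variables, every constraint is now of one of two forms, with $\ell$ affine:

- *linear:* $\ell(z)\le0$;
- *curved:* $z_i(z_i+2z_v)\le\ell(z)$, where $z_v$ is auxiliary.

The number of constraints does not depend on $\delta$, and their coefficients are bounded independently of $\delta\le1$.

**The program.** A *prover* maintains a vector $z\ge0$, initially zero, through a sequence of steps. A step may *open* new coordinates. At each step the prover assigns values to the newly opened coordinates and may lower the older ones. Let $Z$ be the sum of the coordinates. Let $N$ be ten times the number of closing steps so far, including the current step. The constant $H$ is fixed below.

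- An **idle step** opens nothing and has no requirement.
- A **challenge** opens a pair $(z_i,z_j)$. An adversary first announces $y$. The requirement is $z_i=y$ and $z_j\le6-g(y)$.
- A **closing step** opens a slack coordinate and possibly one variable. It requires $14H(Z-N)\le0$.
- A **linear test** requires $14H(Z-N)+\delta\ell(z)\le0$.
- A **curved test** opens a coordinate $z_c$, meant to copy $z_i$, and requires
$$14H(Z-z_c-N)+7H(z_c-z_i)+\delta\big[(Z+2z_v)Z-N(N+2z_c+2z_v)-\ell(z)\big]\le0. \tag{3}$$

When $Z=N+z_c$ and $z_c=z_i$, inequality (3) is exactly the curved constraint.

The steps are arranged as follows.

1. Go through the variables in order. An existential variable is opened by a closing step. A pair is opened by a challenge, followed by a closing step.
2. For each curved constraint, make a curved test followed by a closing step. Add $z_c=z_i$ to the linear constraints.
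3. For each closing step, add the linear constraint that the coordinates opened up to that step sum to at least its value of $N$.
4. Make a linear test for every linear inequality.

Insert idle steps so that the steps are $1,\dots,K$, with $K$ odd and exactly the odd steps idle. Let $n$ be the number of coordinates and $\bar N$ the last value of $N$. The prover *succeeds* if it meets all requirements and ends with $Z\ge\bar N$.

We call closing steps, linear tests and curved tests simply *tests*. Each has the form
$$\sum_j\alpha_jz_j+\kappa\delta\Big(\sum_j\lambda_jz_j\Big)Z\le\theta. \tag{4}$$
In a curved test $\kappa=1$ and $\lambda_v=3$. Otherwise $\kappa=0$. All other $\lambda_j$, for $1\le j\le n$, equal 1. In particular, members of pairs always have $\lambda_j=1$.

Set $H=2000(K+2n+3)$. Choose a rational $\delta$ of polynomial encoding length, small enough that in every test and for every opened coordinate
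$$6H\le\alpha_j\le15H,\qquad 0\le\theta\le15H\bar N,\qquad 100H\bar N\delta\le1. \tag{5}$$

**Lemma 2** *(a) If $\varphi$ is true, the prover has a strategy, called honest, that succeeds against all announcements in $[0,5]$. It never lowers a coordinate, keeps every coordinate at most 10, and answers $y$ with $z_j=6-g(\max(y,3))\in[1,4]$.*

*(b) If the prover can succeed against all announcements in $[3,4]$, then $\varphi$ is true.*

**Proof.** (a) Read each announcement as a value of the universal variable through (2), and follow a winning strategy for $\varphi$. Give the auxiliary variables and copies their intended values. Choose each slack so that $Z=N$.

(b) Let $z^*$ be the final vector of a successful play. The left side of (4) is increasing in the opened coordinates, and these never increase. So every test holds for the corresponding coordinates of $z^*$.

The last closing step and the final condition give $Z^*=\bar N$. The linear tests then show that $z^*$ satisfies all linear constraints. Hence $z^*$ meets every closing step with equality, which means that no coordinate present at a closing step is lowered afterwards. Also $z_c^*=z_i^*$, so (3) gives the curved constraints. Thus $z^*$ satisfies (2) and the constraints of $\varphi$.

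For an announcement $y\in[3,4]$ we have $z_i^*\le y$, so $s\le y$. We also have $6-g(s)=z_j^*\le6-g(y)$, so $s\ge y$. Therefore $u=y-3$. The adversary thus controls each universal variable over $[0,1]$, and each existential variable is fixed before the later announcements. This is a winning strategy for $\varphi$. □

## 6 Enforcing a Program by Threats

### 6.1 The instance

We build a DLSG $G$ with $b_t=1$. Its firms are:

- *challengers* $V_1,\dots,V_{K+1}$;
- a *holder* $j$ for each coordinate, whose stock will be $\delta z_j$;
- a *twin* for each holder;
- two spare firms, used only in Section 7.

If step $k$ is a challenge with pair $(i,j)$, then holder $i$ and $V_k$ are the same firm. Thus $H\ge2000m$.

The periods occur in this order: $o_1,c_1,\dots,o_{K+1},c_{K+1}$; one *waste* period; one *tax* period for each test, in **decreasing** order of $k$; one *sharing* period for each pair; and one *prize* period for each holder. Table 1 gives their data. Every set-up not listed has $(F,C)=(200,0)$ and is called *forbidden*.

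| Period | $a_t$ | Firms allowed to produce, with $(F,C)$ |
|---|---|---|
| $o_k$ | 4 if step $k-1$ is a curved test, else 0 | if step $k$ is a test, the holders it opens: $(0,0)$; if a challenge, $V_k$: $(0,\frac{2}{9\delta}-H)$ |
| $c_k$, $k\le K$ | 4 | $V_k$: $(3,0)$; $V_{k+1}$: $(4+\Pi_{k+1},0)$; in a challenge $(i,j)$, holder $j$: $(0,\frac1\delta-H)$ |
| $c_{K+1}$ | $\delta\bar N$ | $V_{K+1}$: $(0,0)$ |
| waste | 0 | every holder: $(0,1)$ |
| tax of test $k$ | $d_k$ | $V_k$: $(0,0)$; every holder $j$: $(0,5n/\lambda_j)$ |
| sharing of $(i,j)$ | 4 | holders $i$ and $j$: $(0,0)$ |
| prize of $j$ | 4 | holder $j$ and its twin: $(3,0)$ |

Table 1: The game $G$.

With $\nu$ the number of pairs and $\lambda,\theta$ taken from test $k$, we set
$$d_k=\frac{\sum_{j=1}^n\lambda_j+4\nu-\delta\theta}{5n}\in(0,1]. \tag{6}$$
The number $\Pi_k$ is the total income of $V_k$. It is 1 for an idle step, $1+d_k^2/4$ for a test, 6 for a challenge, and $(\delta\bar N)^2/4$ for $k=K+1$. No firm has total income above 6.

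All inventory costs equal $H$, with two exceptions at the end of $c_k$:

- if step $k$ is a test, each holder $j$ opened so far pays $\alpha_j/\lambda_j+4\kappa-H$;
- if step $k$ is a challenge, $V_k$ pays $1/\delta-2$.

By (5), both are at least $H$. So Lemma 1 applies with $A=4$.

The prize and sharing periods give the holders their budgets. The tax period of a test combines these budgets into inequality (4). The quadratic term of (4) comes from selling the stocks in $o_{k+1}$. The rest of this section proves the following.

**Proposition 3** *Every subgame of $G$ has an SPE, and $G$ has an SPE in which $V_1$ earns 1. If $\varphi$ is true, $G$ also has an SPE in which $V_1$ earns 0. If $\varphi$ is false, $V_1$ earns 1 in every SPE.*

### 6.2 The myopic equilibrium

Let $\pi_t^p=I_t^p$, except that $\pi_t^p=0$ when $p$ is a holder and $t$ is a sharing or prize period.

**Lemma 3** *There is a profile, called myopic, that is an SPE in every subgame. In it no firm keeps stock, and $p$ earns $\pi_t^p$ in any period $t$ that starts without stocks. It also has the following property.*

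*(★) Fix actions of the rivals of $p$ in period $t$ that leave no rival twin with stock, and let play be myopic afterwards. Then the payoff of $p$ from $t$ on is at most its best period-$t$ payoff among actions that keep nothing, plus $\sum_{\tau>t}\pi_\tau^p$.*

**Proof.** For each $(t,h)$, we choose an equilibrium of the one-period game in which everything must be sold. If the supply apart from a firm's new production is $D$, then producing $x>0$ adds at most $x(a_t-D-x)^+-C_t^px-F_t^p$ to its payoff. So firms with $I_t^p=0$ may be taken not to produce.

Outside sharing and prize periods, at most one firm has positive income, and it plays a best reply. In a sharing period both members produce 4. The price is then zero whatever one of them does.

In a prize period, a profitable production satisfies $x(4-x)\ge3$. Thus $x\ge1$, which makes production by the other firm unprofitable. Let the twin produce optimally if it gains by doing so alone. Otherwise let the holder play a best reply. If the twin has no stock and cannot gain by producing, then neither can the holder.

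In all cases $p$ earns at most $\pi_t^p+4h^p$, unless it is a holder whose twin has stock. It earns exactly $\pi_t^p$ if $h=0$. In the situation of (★), keeping $\varepsilon$ units therefore adds at most $4\varepsilon$ later, and it costs at least $(H-4)\varepsilon$ now by Lemma 1(c). This proves (★). Applied to the chosen actions themselves, (★) excludes profitable one-shot deviations. □

In the myopic SPE of $G$, firm $V_1$ earns 1.

Call $(k,z)$ *enforceable* if the following subgame has an SPE in which $V_k$ earns 0: play starts in $o_k$, each holder $j$ has stock $\delta z_j$, and no other firm has stock.

### 6.3 True sentences

**Lemma 4** *If $\varphi$ is true and the honest strategy reaches $z$ after $k-1$ steps, then $(k,z)$ is enforceable.*

**Proof.** We use backward induction on $k$, describing a path and then checking deviations.

*The path.* For $k\le K$, let $z'$ be the honest vector after step $k$. If step $k$ is a challenge, we define a path for each $y\in[0,5]$, starting in $c_k$ with $V_k$ holding $\delta y$. The path from $o_k$ is then the one with $y=0$.

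1. Newly opened holders produce $\delta z_j'$, in $o_k$ for a test and in $c_k$ for holder $j$ of a challenge. All holders keep their stocks until $o_{k+1}$ and sell them there.
2. In $c_k$, firm $V_{k+1}$ produces and sells 2, and $V_k$ does not produce.
3. In its prize period, each holder produces and sells 2, earning 1. Its twin stays out.
4. In its sharing period, each pair sells 2 in total and splits the revenue 4 equally. There are two exceptions.
   - If step $k+1$ is a challenge, $V_{k+1}$ takes all of its pair's revenue.
   - If step $k$ is a challenge $(i,j)$, holder $j$ takes $z_j'-1$. Firm $V_k$ takes the remaining $g(s)-1$, where $s=\max(y,3)$, and spends $g(s)-g(y)$ in the waste period.
5. Suppose that step $k$ is a test. Let $R_j\in\{1,3\}$ be the reward of holder $j$ from items 3 and 4. Its inventory cost net of its revenue in $o_{k+1}$ is
$$e_j=\delta\alpha_jz_j'/\lambda_j+\kappa\delta^2z_j'Z', \tag{7}$$
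with $e_j=0$ for unopened coordinates. By (5), $0\le e_j\le1/2$. In the tax period of $k$, holder $j$ spends $R_j-e_j$ on production and sells it, and $V_k$ stays out. By (4) and (6), the supply $\sum_j\lambda_j(R_j-e_j)/(5n)$ is at least $d_k$, so the price is zero.

All other actions are those of myopic play without stocks.

For $k=K+1$, items 1 and 2 are replaced as follows. The holders keep their stocks until $c_{K+1}$ and sell them there, and $V_{K+1}$ stays out. The price is zero because $Z=\bar N$.

On the path from $o_k$, firm $V_k$ earns 0. Unless stated otherwise, a deviation is followed by myopic play and bounded by (★). A forbidden set-up never pays.

*Twins.* A twin can produce only in its prize period, where it would lose at least 2.

*Challengers that are not holders.* Apart from $V_k$, and from $V_{k+1}$ in $c_k$, these firms play one-period best replies and earn $\pi_t^p$ in every period. So they cannot gain. If $V_k$ produces in $c_k$ with $k\le K$, it loses at least 2 and later earns at most $1/4$. In its tax period, or in $c_{K+1}$ when $k=K+1$, it faces price zero and has no later income.

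*Firm $V_{k+1}$ in $c_k$.* On the path it loses $\Pi_{k+1}$ in $c_k$ and then collects its whole income, for a total of 0. This includes the case where it is a holder, since step $k$ is then idle and no tax is paid. By (1), no other action with a set-up yields more than 0. If it does not produce, the next state is $\delta z'$. We then continue with the SPE given by induction, in which it earns 0.

*Holders up to $o_{k+1}$.* A holder that is also a challenger $V_l$ with $l>k$ earns 1 in $c_l$, both on the path and under myopic play. We omit this term. Consider first a holder outside the pair challenged at step $k$, if there is one. By (★), a deviation not already treated yields at most $a_t$ times its stock.

If step $k$ is not a test, its remaining payoff is at least $1-2H\delta z_j\ge4\delta z_j$. This also covers $k=K+1$, through period $c_{K+1}$. If step $k$ is a test, its payoff from $o_k$ is 0, and $a_t=0$ there. In $c_k$ and $o_{k+1}$ it has already paid at least $H\delta z_j'$, so its remaining payoff is at least $H\delta z_j'\ge4\delta z_j'$.

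Now let step $k$ be a challenge $(i,j)$. Holder $j$ pays $z_j'$ in $c_k$ and later receives $z_j'$, while a deviation yields at most 0. The payoff of $V_k$ from $c_k$ on is
$$g(y)-(1/\delta-2)\delta y=\delta y(2-\delta y).$$
This equals its revenue from selling its stock in $c_k$, and a set-up there would give a negative payoff. In $o_{k+1}$ the price is zero and both remaining payoffs are nonnegative.

*Holders in later periods.* They have no stock. Before the sharing periods, their remaining payoffs net of the omitted terms are nonnegative, and (★) bounds deviations by 0 on the same basis. In a sharing period, a member selling $q\in[0,2]$ could gain $(2+q)^2/4-2q\le1$, but it would lose its prize of 1. In its prize period a holder plays the monopoly optimum.

*Firm $V_k$ in $o_k$, for a challenge.* The checks above show that the path for each $y\in[0,5]$ is an SPE outcome from $c_k$. Acquiring the stock $\delta y$ costs $V_k$ at least $2y/9$. For $y\le5$ we continue with the path for $y$, which returns at most $2\delta y\le2y/9$. For $y>5$ we continue myopically, which returns at most $1+4\delta y\le2y/9$. □

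Taking $(k,z)=(1,0)$ gives the claim of Proposition 3 for true sentences.

### 6.4 False sentences

Consider a subgame in which no firm starts with more than one unit. By (1), the payoff of $p$ is at most $10-(H-4)\sum_\tau h_\tau^p$. By Lemma 1(a), on an SPE path no forbidden set-up occurs, and the total stock at the end of each period is at most $10m/(H-4)\le1/100$.

**Lemma 5** *Let $z\ge0$ be supported on the coordinates opened before step $k$, with $\delta z_j\le1$ for all $j$. If $(k,z)$ is enforceable, the prover can succeed from $z$ against all announcements in $[3,4]$.*

**Proof.** We use backward induction. For $k=K+1$, firm $V_{K+1}$ could make a positive profit unless its rivals sell at least $\delta\bar N$ in $c_{K+1}$. They can sell only their stocks, so $Z\ge\bar N$.

Let $k\le K$, and fix an SPE in which $V_k$ earns 0. If step $k$ is a challenge with announcement $y\in[3,4]$, let $V_k$ deviate in $o_k$ by producing and keeping $\delta y$, at cost $2y/9$. Otherwise make no deviation. Follow the SPE from then on. In both cases, the payoff of $V_k$ from $c_k$ on is at most $8/9$.

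*(i) $V_{k+1}$ produces in $c_k$.* Suppose not. The rivals of $V_k$ then sell only stock and, in a challenge, the production of holder $j$. By Lemma 1(a), that production is at most $5/(1/\delta-H-4)\le1/100$. So the rivals sell at most $1/50$. By setting up and selling 2, firm $V_k$ would earn at least $2(2-1/50)-3>8/9$, a contradiction.

*(ii) The next position is enforceable.* Firm $V_{k+1}$ enters $c_k$ without stock and pays $4+\Pi_{k+1}$. Its revenue there is at most 4, and its later income is $\Pi_{k+1}$. By Lemma 1, its payoff is exactly 0, it keeps nothing, and its revenue is exactly 4. Hence it sells 2 and no other firm sells in $c_k$.

Firm $V_k$ does not produce in $c_k$. Outside a challenge, it would pay 3 and have later income at most $1/4$. In a challenge, it would pay 3 and an inventory cost of at least $y-2\delta y$. Together these exceed its later income 5, and its stock is worthless in $o_{k+1}$.

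Let $\delta z'$ be the holders' stocks at the end of $c_k$. No other firm has stock. The old coordinates have not increased, and the unopened ones are zero. If $V_{k+1}$ deviates by not producing, play reaches $o_{k+1}$ with these stocks. That deviation cannot pay, so $(k+1,z')$ is enforceable.

It remains to show that $z'$ meets the requirement of step $k$. There is nothing to prove for an idle step. Let $\sigma_j$ be the revenue of holder $j$ in its sharing period on the path, or 0 if it is not in a pair. The two revenues of a pair sum to at most 4.

*(iii) Challenges.* By (ii), $z_i'=y$. Firm $V_k$ could sell its stock in $c_k$ for $\delta y(2-\delta y)$. On the path, the price in $o_{k+1}$ is zero, and any further storage loses money. Therefore
$$\delta y(2-\delta y)\le-(1/\delta-2)\delta y+\sigma_i+1,$$
that is, $g(y)\le\sigma_i+1$. Holder $j$ pays $z_j'$ in $c_k$, so Lemma 1(a) gives $z_j'\le\sigma_j+1$. Adding the two gives $z_j'\le6-g(y)$.

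*(iv) Tests.* Firm $V_k$ neither produces nor sells before its tax period. Since it earns 0, its rivals sell at least $d_k$ there, and the price is zero.

Only holders contribute to this supply. Twins, spare firms and non-holders $V_l$ with $l<k$ have no stock after $c_k$, and may not produce until after this period. A non-holder $V_l$ with $l>k$ may not produce in this period and has no income from it on. By Lemma 1(c), it brings no stock.

Let $x_j$ be the production of holder $j$ in this tax period. Let $\rho_j$ be the sum of its end-of-period stocks, counted from $o_{k+1}$ if $j$ is opened by step $k$, and from the waste period otherwise. With $\rho=\sum_j\rho_j$,
$$\sum_jx_j+\rho\ge d_k. \tag{8}$$

An opened holder has no revenue in $o_k$ or $c_k$, and pays $(\alpha_j/\lambda_j+4\kappa)\delta z_j'$ for inventory in those periods. If $\kappa=1$, nobody produces in $o_{k+1}$, and total sales there are at least $\delta Z'-\rho$. So its revenue in $o_{k+1}$ is at most $\kappa\delta z_j'(4-\delta Z'+\rho)$. Each unit counted in $\rho_j$ costs at least $H$ and yields at most 4. With $e_j$ defined by (7), Lemma 1(a) at $o_k$ gives
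$$0\le\sigma_j+1-e_j+\delta z_j'\rho-\frac{5n}{\lambda_j}x_j-(H-4)\rho_j. \tag{9}$$
For an unopened holder, (9) holds with $z_j'=e_j=0$, by Lemma 1(a) at the waste period.

Multiply (9) by $\lambda_j$ and sum over $j$. We have $\sum_j\lambda_j\sigma_j\le4\nu$, $\sum_j\lambda_j\delta z_j'\le1$ and $H-5\ge5n$. Using (8) and (6),
$$\sum_j\lambda_je_j\ \le\ \sum_j\lambda_j+4\nu-5n\Big(\sum_jx_j+\rho\Big)\ \le\ \delta\theta .$$
Dividing by $\delta$ gives (4) for $z'$. □

**Proof of Proposition 3.** Only the claim for false $\varphi$ remains. Suppose that $V_2$ produces in $c_1$ in some SPE. Part (ii) above uses only this fact, and shows that $(2,0)$ is enforceable. Step 1 is idle, so Lemmas 5 and 2(b) imply that $\varphi$ is true. Thus, if $\varphi$ is false, $V_1$ is alone in $c_1$ and earns 1. □

## 7 Existence and Optimization of Equilibria

**Proof of Theorem 1.** Membership is Proposition 2. For hardness, we place a short game before $G$, played by $V_1$ and the two spare firms. All set-ups not listed below cost 200 and are never profitable. Inventory at the end of the short game costs $H$. The whole construction takes polynomial time.

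Suppose first that $\varphi$ is false. Consider the last period of the short game in an SPE, after a history without forbidden set-ups. The spare firms keep nothing, by Lemma 1(c). Firm $V_1$ then earns exactly 1 in $G$ if it keeps nothing, and at most $1+4\varepsilon$ if it keeps $\varepsilon$. So it also keeps nothing. Hence the three firms have the constant continuation payoffs $1,0,0$, and must behave as in the short game alone.

If $\varphi$ is true, Proposition 3 lets us reward $V_1$ for a set-up. If it does not produce in the short game and no stock is carried into $G$, we continue with an SPE in which it earns 0. Otherwise we continue myopically, which gives it 1 when no stock is carried. By Lemma 1, no firm gains by carrying stock into $G$.

*(SPE-EXIST).* Use Example 1, with $V_1$ as firm 1. If $\varphi$ is false, the argument of the example shows that there is no SPE.

If $\varphi$ is true, let firms 1 and 2 produce and keep 2 and 14. In every subgame of period 2, let all stocks be sold and let firm 3 play a best reply, staying out when indifferent. On the path the price is 7. Firm 2 earns 14. Producing more yields less, and producing less yields at most $10^2/8<14$. Firm 1 earns $-1+1=0$. No other quantity gives it a positive margin, and not producing gives it 0. So an SPE exists.

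*(SPE-OPT).* Use one period with $a=12$ and $b=1$. Call the spare firms $U$ and $W$. The costs $(F,C)$ are $(5,6)$ for $V_1$, $(0,6)$ for $U$ and $(18,0)$ for $W$. We ask whether $U$ can earn at least 4.

An SPE always exists: $W$ alone sells 6, and play continues myopically. Every inventory cost is at least $H>24$.

If $\varphi$ is true, let $V_1$ and $U$ each sell 2, their Cournot quantities. Firm $W$ stays out because $8^2/4<18$. Firm $V_1$ earns $4-5+1=0$ and cannot do better. Firm $U$ earns 4.

If $\varphi$ is false, the first period is a one-period Nash equilibrium. Suppose that $W$ stays out. Then $V_1$ also stays out, since its Cournot profit 4 is below its set-up cost. So $U$ sells 3, and $W$ could gain $9^2/4-18>0$. Thus $W$ produces, and its quantity equals the price. If $U$ sold anything, the price would exceed 6, so $W$ would sell more than 6 and the price would be below 6. Hence $U$ earns 0 in every SPE. □

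In the SPE-OPT instances, inventory costs exceed twice every intercept. Against committed rivals, storing is then always worse than selling at once, so the game with commitment splits into $T$ independent markets. The SPE path in which $W$ sells 6 is also a Nash equilibrium of that game.

## 8 Conclusions and open problems

Allowing firms to revise their plans removes the guarantee that a pure equilibrium exists. It also makes the existence and optimization of exact pure equilibria provably intractable. Table 2 compares the two models.

| Question | With commitment [7] | Dynamic strategies |
|---|---|---|
| Does a pure equilibrium exist? | Always | $\mathrm{Q}\mathbb R$-complete |
| Optimize over pure equilibria | NP-hard for $T=1$ (objective on the set of producers) | $\mathrm{Q}\mathbb R$-complete (profit of one firm) |

Table 2: The lot-sizing game with and without commitment.

Our construction uses many firms, time-varying costs, some zero costs, and incentive constraints that hold with equality. It gives no lower bound for approximate or mixed equilibria. The complexity of those notions remains open, as do the cases of a fixed number of firms, stationary data, and no inventory costs.

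## A Proof of Proposition 1

The argument combines a Łojasiewicz-type bound, as used in [19], with the recursion for large powers of [9].

Start from any sentence. By standard polynomial-time transformations, we may assume that it is prenex and that its matrix is one equation $f=0$ of degree at most four. Substitute $(2u-1)/(u(1-u))$ for each variable and clear denominators, so that all variables range over $(0,1)$. Write $\forall$ as $\neg\exists\neg$, and put a dummy $\exists$ in front. Let $L$ be the resulting length, with $f$ written as an arithmetic expression.

**Continuous representations.** For each subformula $\chi(u)$ we construct a continuous semialgebraic function $\psi(u,\varepsilon)$ on the closed unit cube. For $u$ in the open cube, it satisfies
$$\chi(u)\iff\psi(u,\varepsilon)\le0\ \text{ for some }\varepsilon\in(0,1].$$
For the matrix take $\psi=f^2$. For $\exists v\,\chi$ and $\neg\chi$ take, respectively,
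$$\psi'(u,\varepsilon')=\min_{v,\varepsilon}\max_s\big[s\,\psi(u,v,\varepsilon)+(1-s)(\varepsilon'-\varepsilon v(1-v))\big],$$
$$\psi'(u,\varepsilon')=\max_\varepsilon\big[\varepsilon'\varepsilon^D-\psi(u,\varepsilon)\big].$$
All extrema are over $[0,1]$, and $D$ bounds the degrees in a quantifier-free description of the graph of $\psi$.

The first construction is correct because $\varepsilon v(1-v)>0$ exactly when $\varepsilon>0$ and $0<v<1$. For the second, fix $u$. We must show that $\psi>0$ on $(0,1]$ implies $\psi\ge\varepsilon'\varepsilon^D$ for some $\varepsilon'>0$.

For small $\varepsilon>0$, the graph lies on the zero set of a nonzero polynomial of degree at most $D$. Dividing by a power of $\psi$ gives $P(\varepsilon)+\psi\,R(\varepsilon,\psi)=0$ with $P\ne0$. Since $R$ is bounded and $|P(\varepsilon)|=\Omega(\varepsilon^D)$, the bound holds near 0. Compactness gives it elsewhere.

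**Size bounds.** We use the following consequence of [4, Theorem 14.16]. Consider a formula with a fixed number of quantified variables and $O(L)$ free variables, whose degrees and coefficient lengths are at most $D\ge2$. It has a quantifier-free equivalent whose degrees and coefficient lengths are $D^{O(L)}$, regardless of the number of polynomials. Hence at each of the $O(L)$ stages we can take $D=2^{2^e}$, with $e$ polynomially bounded and computable in advance.

The outermost function $\psi(\varepsilon')$ is nondecreasing. If the sentence is true, $\{\psi\le0\}$ is an interval $[0,\gamma]$ with $\gamma>0$. Either $\gamma=1$, or $\gamma$ is a root of a nonzero integer polynomial with coefficients of at most $D$ bits. So $\gamma\ge4^{-D}$, and the sentence is true exactly when $\psi(4^{-D})\le0$.

**The final sentence.** Extrema can be moved outwards through sums and through multiplication by $s\ge0$, and a change of sign exchanges min and max. So $\psi(4^{-D})$ is an iterated extremum of one expression. This expression has polynomial length in the variables and in powers $\xi^{2^{2^e}}$ with $\xi\in[0,1]$. In the condition "$\le0$", each min becomes $\exists$ and each max becomes $\forall$.

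The relation $\zeta=\xi^{2^{2^e}}$ is expressed by $P_e(\xi,\zeta)$, where $P_0$ is $\zeta=\xi^2$ and $P_{e+1}$ is
$$\exists\eta\,\forall s\,\exists\beta,\xi',\zeta':\ \ \beta^2=\beta,\ \ |\beta-s|\le\tfrac12,\ \ (\xi',\zeta')=\beta(\xi,\eta)+(1-\beta)(\eta,\zeta),\ \ P_e(\xi',\zeta'),$$
with all variables in $[0,1]$. This formula has $O(e)$ variables and constraints.

Finally, introduce an existential variable for each power and each arithmetic operation. Their values are bounded by $2^{\mathrm{poly}(L)}$ in absolute value, so they can be rescaled to $[0,1]$. Moving all quantifiers to the front gives the required form. □
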